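\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ed}{\mathbb{E}}
\newcommand{\Fd}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Size Lower Bounds for Virtual Networks in Backpressure Scheduling with Multi-Parent Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Liu and Draper characterized the stability region of a static wireless network with mutual information accumulation when every packet is decoded from a single parent. They reproduced this region in a virtual network, with two virtual nodes per link, on which backpressure can run. We determine how much of the larger multi-parent region can be guaranteed by a virtual network of polynomial size. A virtual network here is any fixed linear system of queues and links whose flows can be realized with the airtime charged to them, and its size counts both queues and links. With $N$ nodes, the single-parent construction always covers a fraction $\Omega(1/\log N)$ of the multi-parent region. For $3\le\kappa\le c_0\ln N$, where $c_0>0$ is a constant, we construct networks in which no virtual network of size $N^\kappa$ covers more than a fraction $O(\log\kappa/\log N+N^{-c_0/\kappa})$. In the worst case, therefore, polynomial size improves on the single-parent construction by only a constant factor, and a constant fraction requires size $N^{\Omega(\log N)}$. These networks have non-geometric link rates and activation constraints. Without activation constraints, one flow can suffer the same loss under one-hop background traffic. Covering the whole region can require size $2^{\Omega(N/\log N)}$, even with bounded degree, no activation constraints, and link rates $1$ and $1/2$. No complexity assumption is used.
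\end{abstract}

\begin{IEEEkeywords}
Mutual information accumulation, backpressure, virtual queues, stability region, extension complexity.
\end{IEEEkeywords}

\section{Introduction}

A wireless transmission reaches many nodes that cannot decode it. With rateless codes, these nodes can keep what they hear and decode once they have collected enough. This is mutual information accumulation (MIA). It makes weak links usable. It also lets a node combine the transmissions of several \emph{parents}, so that one transmission helps on many later hops.

Most work on several parents concerns a single packet. Reference \cite{Draper} allocates transmission times by a linear program for each decoding order. Reference \cite{Urgaonkar} reduces the search to subsets of relays, which still takes exponential time. Reference \cite{Chen} proves NP-completeness and hardness of approximation results for the analogous problem with energy accumulation, and \cite{Baghaie} studies the complexity of variants with memoryless receivers. For packet streams over fading links, \cite{Feng} characterizes the capacity region when partial information is cleared after each decoding.

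Our starting point is the work of Yang, Liu and Draper \cite{YLD} on packet streams over static links. They restrict each decoding to a single parent (their Assumption A3). They then insert two virtual nodes into each link and run backpressure \cite{Tassiulas} on the resulting virtual network, which has the same capacity region. They note that A3 may give up part of the region, and they regard the characterization of the full region as intractable.

It is natural to try to recover the lost part with more virtual queues. One could, for instance, sort the packets at each node by their last few transmitters. In this paper we bound what any construction of this kind can guarantee. Hardness results for single packets do not settle this, since they rest on unproved assumptions, while a virtual network may be designed offline with unlimited computation.

We obtain the following results for networks with $N$ nodes.
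\begin{itemize}
\item The best fraction of the multi-parent region that virtual networks of size $N^\kappa$ can guarantee is $\Theta(1/\log N)$ for each fixed $\kappa\ge4$, and the construction of \cite{YLD} attains this order. The guarantee remains $O(\log\log N/\log N)$ up to size $N^{c_0\ln N/\ln\ln N}$. A constant guarantee requires size $N^{\Omega(\log N)}$.
\item The same bounds hold without interference for the throughput of one flow, if either some nodes are switched off after the virtual network is designed, or the nodes carry one-hop background traffic.
\item Covering the whole region can require size $2^{\Omega(N/\log N)}$ in networks where two parents always suffice. With one parent, size $O(N^3)$ is enough.
\end{itemize}
We know of no earlier lower bound on the size of a description of the MIA capacity region.

These are lower bounds on extended formulations, in the sense of \cite{Yannakakis,Fiorini,Braun}. The last one is a reduction to a theorem of G\"o\"os, Jain and Watson \cite{GJW}. The others are proved from first principles, with several borrowed ideas. We use the decomposition into blockwise-dense distributions of \cite{GLMWZ,KMR} and the pseudo-calibration of \cite{Barak}. Reference \cite{BCR} earlier applied pseudo-calibration to linear programs for random constraint satisfaction. Random sampling of an orthogonality graph comes from Ramsey theory \cite{PRS,CF}. Our main new ingredients are a network built on such a graph, and a proof that several parents give little gain on any locally sparse part of it.

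Section~\ref{sec:model} sets up the model, and Section~\ref{sec:cap} compares the multi-parent and single-parent regions. Sections~\ref{sec:approx} and~\ref{sec:exact} give the lower bounds for approximating and for attaining the region. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

\subsection{Network and Traffic}
We use the model of \cite{YLD}. Time is slotted and there are $N$ nodes. Packets for destination $c$ arrive at node $i\ne c$ at rate $\lambda_i^c$, with bounded i.i.d.\ arrivals. The link rates $r_{ij}=r_{ji}$ are fixed, and each is zero or the reciprocal of a positive integer. Two nodes are \emph{linked} if their rate is positive, and $r_{min}$ is the smallest positive rate.

In each slot the set of transmitters belongs to a family $\Sc$ of activation patterns, which is closed under taking subsets. Each transmitter sends coded symbols of one packet that it has decoded, and simultaneous transmissions do not interfere. We write $\one_U$ for the indicator vector of a set $U$, $\one$ for the all-ones vector, and $\conv\Sc$ for the convex hull of $\{\one_s:s\in\Sc\}$.

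A policy is stable if the long-run delivery rate of each flow equals its arrival rate. A capacity region is the closure of the set of rate vectors that can be stabilized.

\subsection{Accumulation from Several Parents}
When $i$ transmits a packet, every node $j$ gains $r_{ij}$ units of information about it. A node decodes when its total, from all transmitters, reaches one. Packets are not coded together. Let $\Lambda^*$ be the resulting capacity region, and let $\Lambda\subseteq\Lambda^*$ be the single-parent region of \cite{YLD}.

A \emph{plan} from $i$ to $c$ specifies how often each node transmits one packet. It is a vector $x\in\mathbb{Z}_{\ge0}^N$ with an ordering $i=j_0,j_1,\dots,j_n=c$ of distinct nodes, such that $x$ is positive exactly on $j_0,\dots,j_{n-1}$ and
\begin{align}\label{eqn:plan}
\sum_{a<h}x_{j_a}r_{j_aj_h}\ge1,\qquad h=1,\dots,n.
\end{align}
Let $\Pc_i^c$ be the set of vectors that dominate a convex combination of such plans. Truncating entries at $1/r_{min}$ preserves (\ref{eqn:plan}), so finitely many plans suffice.

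An \emph{airtime} vector $b\ge0$ gives each node's transmissions per slot. A pair $(\lambda,b)\ge0$ is \emph{feasible} if
\begin{align}
b\ge\sum_{i,c:\,\lambda_i^c>0}\lambda_i^c\,y_i^c\quad\text{for some }y_i^c\in\Pc_i^c .
\end{align}
The feasible pairs form a polyhedral cone.

\subsection{Virtual Networks}
A virtual network $\Vc$ has finitely many virtual queues and virtual links, and is specified by three real matrices $A,R,B$. Arrivals feed the queues at rates $A\lambda$. Running the links at rates $f$ changes the queues at rates $Rf$ and uses airtime $Bf$. We say that $\Vc$ \emph{supports} $(\lambda,b)\ge0$ if
\begin{align}\label{eqn:virtual}
A\lambda+Rf\le0,\quad Bf\le b\quad\text{for some }f\ge0.
\end{align}
We require only that every supported pair be feasible. A queue may thus hold packets with any history, or tokens, or debts, and a link may act on many queues and nodes at once.

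The \emph{size} of $\Vc$ is its number of queues plus its number of links. Its region is
\[
\Lambda_\Vc=\{\lambda:\Vc\text{ supports }(\lambda,b)\text{ for some }b\in\conv\Sc\}.
\]
Since (\ref{eqn:virtual}) is the time-averaged balance of the queues, this is the most that backpressure or any other controller of $\Vc$ can stabilize. The \emph{efficiency} of $\Vc$ is the largest $\alpha\le1$ with $\alpha\Lambda^*\subseteq\Lambda_\Vc$. The description of $\Sc$ is not charged to the size.

The virtual network of \cite{YLD} has one queue per node and commodity, and two more per directed link and commodity. Unit flow between the two queues of link $(i,j)$ uses airtime $1/r_{ij}$ at $i$. Its size is $O(N^3)$, its region is $\Lambda$, and its construction does not depend on $\Sc$.

More generally, a set has a \emph{linear description of length $m$} if it is an affine image of a polyhedron defined by at most $m$ inequalities and any number of equations.

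\section{Network Capacity with Several Parents}\label{sec:cap}

The two elementary facts in this section are proved in Appendix~\ref{apx:cap}.

\begin{Lemma}\label{lem:region}
A rate vector $\lambda$ lies in $\Lambda^*$ if and only if $(\lambda,b)$ is feasible for some $b\in\conv\Sc$.
\end{Lemma}

Thus one queue per flow and one link per truncated plan give efficiency one, at exponential size. The next theorem is the benchmark for small virtual networks.

\begin{Theorem}\label{thm:single}
In every network, $\Lambda^*\subseteq(2+2\ln 2N)\Lambda$. Hence the virtual network of \cite{YLD} has efficiency at least $1/(2+2\ln 2N)$.
\end{Theorem}

\section{Approximating the Capacity Region}\label{sec:approx}

There are absolute constants $c_0,C_0>0$ for which the next two theorems hold for all integers $N,\kappa$ with $3\le\kappa\le c_0\ln N$. Put
\begin{align}
\phi(N,\kappa)=C_0\Big(\frac{\ln\kappa}{\ln N}+N^{-c_0/\kappa}\Big).
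\end{align}

\begin{Theorem}\label{thm:main}
There is an $N$-node network, with a fixed family of activation patterns, in which every virtual network of size at most $N^\kappa$ has efficiency at most $\phi(N,\kappa)$.
\end{Theorem}

\begin{Corollary}\label{cor}
Consider the efficiency that virtual networks of size at most $N^\kappa$ can guarantee over all $N$-node networks.
\begin{itemize}
\item[(a)] It is $\Theta(1/\log N)$ for each fixed $\kappa\ge4$.
\item[(b)] It is $O(\log\kappa/\log N)$ for $3\le\kappa\le c_0\ln N/\ln\ln N$.
\item[(c)] It is bounded below by a positive constant only if $\kappa=\Omega(\log N)$.
\end{itemize}
\end{Corollary}
\begin{IEEEproof}
In the range of (b) we have $N^{-c_0/\kappa}\le1/\ln N$. This gives (b), and (a) follows with Theorem~\ref{thm:single}. For (c), note that $\phi\to0$ when $\kappa=o(\log N)$.
\end{IEEEproof}

The family $\Sc$ in Theorem~\ref{thm:main} is large and specially designed. The loss also occurs when there is no interference.

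\begin{Theorem}\label{thm:free}
(a) There are link rates on $N$ nodes, and one flow, with the following property. For every virtual network $\Vc$ of size at most $N^\kappa$ there is a node set $U$ such that, when $\Sc$ consists of all subsets of $U$, the flow can have rate $1$ in $\Lambda^*$ but at most $\phi(N,\kappa)$ in $\Lambda_\Vc$.

(b) There is an $N$-node network without activation constraints, and one flow, with the following property. Let $\Lambda'\subseteq\Lambda^*$ have a linear description of length $N^\kappa$. Then there is a background load of one-hop flows, each of rate $1-1/N$, alongside which the flow can have rate $1$ in $\Lambda^*$ but no rate above $\phi(N,\kappa)$ in $\Lambda'$.
\end{Theorem}

Appendix~\ref{apx:main} derives both theorems from Lemma~\ref{lem:core} below.

\subsection{The Layered Network}
Let $k$ be a positive multiple of $100$, and let $q\ge q_0$ be a prime, where $q_0\ge e^{100}$ is a sufficiently large absolute constant. Put
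\begin{align}
L=q^{k/100},\quad \rho=q^{-1/100},\quad \beta=\frac{\ln k}{\ln L}+\rho .
\end{align}
Note that $L\ge e^k$. In the lemmas below and their proofs, all implied constants are absolute. Let $V=\Fd_q^k\times\Fd_q^k$, so that $|V|=L^{200}$, with the nondegenerate alternating form
\[
\langle(a,u),(a',u')\rangle=a\cdot u'-a'\cdot u .
\]

The network $\Gc$ has a \emph{relay} $(t,v)$ for each layer $t\in\{1,\dots,L\}$ and each $v\in V$. Its source is $(0,0)$ and its destination is $(L+1,0)$. For $s<t$, the nodes $(s,v)$ and $(t,v')$ are linked exactly when $\langle v,v'\rangle=0$. The rate in both directions is
\begin{align}\label{eqn:rate}
\frac1{\lfloor H_t\rfloor\,(t-s)},\qquad H_t=1+\frac12+\dots+\frac1t .
\end{align}
Let $\Pc$ denote the set $\Pc_i^c$ for this source and destination.

A \emph{chain} is a sequence $z=(z_1,\dots,z_L)$ of pairwise orthogonal vectors of $V$. Let $U_z$ consist of the source and the relays $(t,z_t)$. If the nodes of $U_z$ transmit once each, in order, then the node in layer $t$ collects $H_t/\lfloor H_t\rfloor\ge1$. So $\one_{U_z}$ is a plan, and the nodes of any chain can carry one packet per slot. In contrast, a single-parent route takes at least $\sum_t\lfloor H_t\rfloor=\Omega(L\ln L)$ transmissions per packet.

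\subsection{Random Prices}
Let $Y$ contain each relay independently with probability $p=L^{-120}$. Give the price $w_i=1$ to the source and to the nodes of $Y$, and the price $w_i=L^2$ to all other nodes. We first show that every plan is then expensive.

\begin{Lemma}\label{lem:sparse}
There is an absolute constant $C_1$ such that, with probability at least $3/4$, the number $e(W)$ of links inside $W$ satisfies
\begin{align}\label{eqn:sparse}
e(W)\le C_1\big(k|W|+\rho|W|^2\big)
\end{align}
for every subset $W$ of $Y\cup\{\text{source, destination}\}$.
\end{Lemma}

\begin{Lemma}\label{lem:cost}
If $Y$ satisfies (\ref{eqn:sparse}), then $w\cdot y=\Omega(L/\beta)$ for every $y\in\Pc$.
\end{Lemma}

The proofs are in Appendices~\ref{apx:sparse} and~\ref{apx:cost}. Next, we show that a \emph{signed} average of chains can be cheap while being almost nonnegative on any function chosen in advance. Let $n_t(z)$ be $1$ if $(t,z_t)\notin Y$ and $0$ otherwise, and write $a^-=\max\{-a,0\}$.

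\begin{Lemma}\label{lem:signed}
There is a linear functional $\Phi$ on the real functions of chains, depending on $Y$, such that
\begin{itemize}
\item[(a)] $\Ed|\Phi(1)-1|\le L^{-12}$;
\item[(b)] $\Ed|\Phi(n_t)|\le L^{-12}$ for $t=1,\dots,L$;
\item[(c)] $\Ed[\Phi(u)^-]\le L^{-k/2}$ for every function $u$ with values in $[0,1]$ that does not depend on $Y$.
\end{itemize}
\end{Lemma}

The proof is in Appendix~\ref{apx:signed}.

\subsection{The Lower Bound}
A short linear system that accepts all chains must also accept a cheap signed average of them. This limits the rate at which it can accept the chains.

\begin{Lemma}\label{lem:core}
Let $\delta=L^{-204}$ and $\alpha>0$. Suppose that $\Qc\subseteq\Pc$ has a linear description of length $L^{k/4}$ and contains
\[
y(z)=(\one_{U_z}+\delta\one)/\alpha
\]
for every chain $z$. Then $\alpha=O(\beta)$.
\end{Lemma}
\begin{IEEEproof}
For each $z$, fix a preimage $\hat y(z)$ of $y(z)$ in the polyhedron that describes $\Qc$. Let $u_l(z)\ge0$ be the slack of its $l$th inequality at $\hat y(z)$. Ignore the functions $u_l$ that vanish identically. Scale each of the others to have maximum $1$, attained at a chain $z^l$. None of this depends on $Y$. Define
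\[
\eta_l=\Phi(u_l)^-,\qquad \Psi(u)=\Phi(u)+\sum_l\eta_l\,u(z^l).
\]
Then $\Psi(u_l)\ge0$ for every $l$.

By Lemma~\ref{lem:signed}(c), $\Ed\sum_l\eta_l\le L^{-k/4}\le L^{-25}$. By parts (a) and (b) and Markov's inequality, with probability at least $1/2$,
\[
|\Phi(1)-1|+\sum_t|\Phi(n_t)|+\sum_l\eta_l\le L^{-10}.
\]
Fix a set $Y$ that satisfies both this and (\ref{eqn:sparse}). Then $\Psi(1)\ge1/2$ and $\Psi(\sum_tn_t)\le L^{-9}$.

Apply $\Psi$ coordinatewise. The point $\Psi(\hat y)/\Psi(1)$ is an affine combination of the points $\hat y(z)$, so it satisfies all equations of the description. It satisfies the inequalities because $\Psi(u_l)\ge0$. Its image $y^*=\Psi(y)/\Psi(1)$ therefore lies in $\Qc\subseteq\Pc$. Finally,
\[
\alpha\,w\cdot y(z)=L+1+(L^2-1)\sum_tn_t(z)+\delta\,w\cdot\one ,
\]
and $\delta\,w\cdot\one\le L^{-202}(L^{201}+2)\le1$. Hence $\alpha\,w\cdot y^*\le2L$, and Lemma~\ref{lem:cost} gives $\alpha=O(\beta)$.
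\end{IEEEproof}

\section{Attaining the Capacity Region}\label{sec:exact}

If all positive rates are $1$ or $1/2$, no decoding needs more than two parents. Even this step beyond A3 rules out a small virtual network with the same region.

\begin{Theorem}\label{thm:exact}
For infinitely many $N$ there is an $N$-node network of bounded degree, with link rates $1$ and $1/2$ and no activation constraints, such that every linear description of $\Lambda^*$ has length $2^{\Omega(N/\log N)}$. Every virtual network with $\Lambda_\Vc=\Lambda^*$ then has size $2^{\Omega(N/\log N)}$.
\end{Theorem}

The proof, in Appendix~\ref{apx:exact}, uses the second parent of a node to check a routing decision made earlier. It shares the following device with Theorem~\ref{thm:free}(b).

\begin{Lemma}\label{lem:leaf}
Take a network without activation constraints and a flow whose set $\Pc_i^c$ is $\Pc$. Attach to each node $i$ a private leaf by a link of rate $1$. Give the flow rate $\lambda_0>0$, give the flow from $i$ to its leaf rate $\lambda_i\ge0$, and set all other rates to zero. This rate vector lies in $\Lambda^*$ if and only if $(1-\lambda_i)_i/\lambda_0\in\Pc$.
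\end{Lemma}
\begin{IEEEproof}
One transmission by $i$ is necessary and sufficient to deliver a packet from $i$ to its leaf. In a plan for the original flow, a leaf decodes after its only neighbor, so it can be removed. Now apply Lemma~\ref{lem:region} with $b=\one$.
\end{IEEEproof}

\section{Discussions}\label{sec:disc}

\subsection{Counting Only Queues}
In \cite{YLD}, each virtual link moves packets from one queue to another, or out of the network, and uses the airtime of at most one node. In a virtual network of this form, it suffices to keep the cheapest link for each pair of endpoints and each node. With $Q$ queues this leaves at most $(Q+1)^2N$ links. For such networks, Corollary~\ref{cor}(a), Corollary~\ref{cor}(c) and Theorem~\ref{thm:exact} therefore hold with the number of queues in place of the size.

\subsection{Sharpness}
For fixed $\kappa\ge4$, Theorems~\ref{thm:single} and~\ref{thm:main} match up to a constant. For growing $\kappa\le c_0\ln N/\ln\ln N$ they differ by a factor $O(\log\kappa)$, which we do not close. We also do not show that size $N^{O(\log N)}$ suffices for constant efficiency.

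With rates $1$ and $1/2$ there are at most $3^N$ truncated plans per flow. The exponent in Theorem~\ref{thm:exact} is thus optimal up to a factor $O(\log N)$. The recent preprint \cite{Recent} reports bounded-degree graphs for which the bound of \cite{GJW} improves to $2^{\Omega(n)}$. With those graphs, our reduction would give $2^{\Omega(N)}$.

\subsection{Scope}
The bounds concern virtual networks that are fixed in advance. They do not restrict a controller that searches exponentially many plans online and opens queues as needed. They are asymptotic worst-case bounds with large constants, and the rates (\ref{eqn:rate}) do not come from a geometric path loss model.

\section{Conclusions}\label{sec:concl}
Accumulation from several parents can enlarge the capacity region by a logarithmic factor. In the worst case, virtual networks of polynomial size recover only a constant factor of this gain, and covering the whole region takes nearly exponential size. The single-parent construction of \cite{YLD} thus has the best worst-case efficiency, up to a constant, of any virtual network of polynomial size.

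\appendices

\section{Proofs of Lemma~\ref{lem:region} and Theorem~\ref{thm:single}}\label{apx:cap}

\emph{Lemma~\ref{lem:region}.} Consider a stable policy and a delivered packet. List the nodes that transmitted it up to its first delivery, in the order in which they decoded, and append the destination. Their transmission counts form a plan. Hence the empirical delivery rates and the empirical airtime up to any time form a feasible pair, and this airtime lies in $\conv\Sc$. The feasible cone is closed, so a subsequential limit proves necessity.

Conversely, let $(\lambda,b)$ be feasible with $b\in\conv\Sc$, and let the arrival rates be $(1-\epsilon)\lambda$. Assign packets at random to finitely many plans, in the proportions that witness feasibility. Draw i.i.d.\ activation patterns with mean $b$. An active node allots its slot at random to a plan, in proportion to the airtime that the plan needs there. Each packet visits the nodes of its plan $x$ in order and is transmitted $x_j$ times at node $j$. Each plan is then a tandem of queues with dedicated service rates above their loads. Such a tandem is rate stable. Let $\epsilon\to0$.

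\emph{Theorem~\ref{thm:single}.} A single-parent route is a path, and it uses $1/r_{ij}$ transmissions of $i$ on each hop $(i,j)$. Put $H=1+\ln 2N$. Fix a plan $x$ with ordering $j_0,\dots,j_n$, and fix prices $w>0$. Let $M=w\cdot x$ and
\[
\sigma_h=\sum_{a<h}\big(w_{j_a}x_{j_a}+M/n\big),
\]
so that $\sigma_n=2M$. Since $1-y\le\ln(1/y)$, for each $h\ge1$ we have
\[
\sum_{a<h}\frac{\sigma_{a+1}-\sigma_a}{\sigma_h-\sigma_a}\le1+\ln\frac{\sigma_h}{\sigma_h-\sigma_{h-1}}\le H .
\]
Comparison with (\ref{eqn:plan}) gives an index $a<h$ with
\[
x_{j_a}r_{j_aj_h}\ge\frac{\sigma_{a+1}-\sigma_a}{H(\sigma_h-\sigma_a)}\ge\frac{w_{j_a}x_{j_a}}{H(\sigma_h-\sigma_a)} .
\]
The hop $(j_a,j_h)$ thus has price at most $H(\sigma_h-\sigma_a)$. Following such hops back from $j_n$ gives a route of price at most $2H\,w\cdot x$.

This holds for all $w>0$, and by continuity for all $w\ge0$. By the separating hyperplane theorem, $2Hx$ dominates a convex combination of routes. So if $(\lambda,b)$ is feasible, single-parent routes carry $\lambda/(2H)$ with airtime $b$.

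\section{Proof of Lemma~\ref{lem:sparse}}\label{apx:sparse}

There are at most $L^{200k}$ subspaces of $V$ of dimension $k$, and each contains the vectors of $L^{101}$ relays. The probability that one of them contains the vectors of $20k$ nodes of $Y$ is at most $L^{200k}(L^{101}p)^{20k}=L^{-180k}$. Outside this event,
\begin{itemize}
\item[(i)] any $20k$ nodes of $Y$ include $k$ whose vectors are linearly independent.
\end{itemize}

For a set $J$ of $j\le k/\rho$ relays, let $\Gamma(J)$ be the set of relays whose vector is orthogonal to some $k$ linearly independent vectors of nodes in $J$. The form is nondegenerate, so
\[
|\Gamma(J)|\le\binom jkL^{101}\le(e/\rho)^kL^{101}\le L^{103}.
\]
Thus $|\Gamma(J)\cap Y|\ge12j$ has probability at most $(L^{103}p)^{12j}=L^{-204j}$. There are at most $L^{201j}$ sets $J$ of size $j$. Outside an event of probability at most $\sum_{j\ge1}L^{-3j}$,
\begin{itemize}
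\item[(ii)] $|\Gamma(J)\cap Y|\le12|J|$ whenever $|J|\le k/\rho$.
\end{itemize}
Both properties hold with probability at least $3/4$. Assume that they do.

Suppose that a nonempty $W\subseteq Y$ with $|W|\le k/\rho$ induces a graph of minimum degree at least $4000k$. Let $J$ contain each node of $W$ independently with probability $1/100$. By Chebyshev's inequality, a given node of $W$ has at least $20k$ neighbors in $J$ with probability at least $1/2$. By (i), it then lies in $\Gamma(J)$. So
\[
\Ed|\Gamma(J)\cap Y|\ge|W|/2>12\,\Ed|J|,
\]
which contradicts (ii).

Removing nodes of minimum degree one at a time now shows that $e(W)\le4000k|W|$ for $W\subseteq Y$ with $|W|\le k/\rho$. The source and destination add at most $2|W|$ links. For larger $W$, average this bound over the subsets of size $n=\lfloor k/\rho\rfloor$. This gives
\[
e(W)\le O(kn)\,\frac{|W|(|W|-1)}{n(n-1)}=O(\rho|W|^2).
\]

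\section{Proof of Lemma~\ref{lem:cost}}\label{apx:cost}

It suffices to consider a plan $x$. If it uses a node of price $L^2$, we are done, since $1/\beta\le\ln L$. So assume that each transmitter is the source or lies in $Y$. The price is then $X=\sum_ix_i$. Write $\ell=\ln L$, let $t(i)$ be the layer of node $i$, and give transmitter $i$ the \emph{weight} $m_i=Lx_i/X$. These weights sum to $L$.

\subsection{Records}
A node in the ordering of the plan, other than the source, is a \emph{record} if its layer exceeds the layers of all earlier nodes. Let the records have layers $t_1<\dots<t_n=L+1$, and put $t_0=0$. Give record $a$ the weight $g_a=t_a-t_{a-1}$. For $t(i)\le t_{a-1}$, put $\Delta_{ia}=t_a-t(i)\ge g_a$. The symbol $\Delta_{ia}$ is used only for such pairs. All nodes that precede record $a$ lie in layers up to $t_{a-1}$, so (\ref{eqn:plan}) and (\ref{eqn:rate}) give
\begin{align}\label{eqn:decode}
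\sum_{i\text{ linked to }a,\ t(i)\le t_{a-1}}\frac{m_i}{\Delta_{ia}}\ge\frac{L\lfloor H_{t_a}\rfloor}X .
\end{align}

Call a layer $t\ge1$ \emph{crowded} if, for some integer $\Delta\ge1$, the transmitters in layers $t-\Delta,\dots,t-1$ have total weight above $2\Delta$. We use the covering argument from the Hardy--Littlewood maximal inequality. Take the last crowded layer $t$ with its $\Delta$, then the last crowded layer that is at most $t-\Delta$, and so on. Each step covers at most $\Delta$ crowded layers and accounts for weight above $2\Delta$, and no weight is counted twice. So at most $L/2$ layers are crowded.

Call record $a$ \emph{good} if $t_a\ge\sqrt L$ and some layer in $(t_{a-1},t_a]$ is not crowded. The good records have total weight at least $L/2-\sqrt L\ge L/4$, and each has $\lfloor H_{t_a}\rfloor\ge\ell/3$. For all real $\Delta>0$,
\begin{align}
\sum_{i:\,\Delta_{ia}\le\Delta}m_i&\le2\Delta&&\text{for each good record }a,\label{eqn:p1}\\
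\sum_{a:\,\Delta_{ia}\le\Delta}g_a&\le\Delta&&\text{for each transmitter }i.\label{eqn:p2}
\end{align}
For (\ref{eqn:p1}), take an uncrowded $t\in(t_{a-1},t_a]$. The transmitters in the sum lie in layers $t-\lfloor\Delta\rfloor,\dots,t-1$. For (\ref{eqn:p2}), the intervals $(t_{a-1},t_a]$ in the sum are disjoint subsets of $(t(i),t(i)+\Delta]$.

Form a bipartite graph between the transmitters and the good records. It has an edge $(i,a)$ when the two nodes are linked and $t(i)\le t_{a-1}$. A node may appear on both sides, but distinct edges are distinct links. Every record is a transmitter or the destination. So every vertex set of this graph satisfies (\ref{eqn:sparse}).

For an edge $(i,a)$ define
\[
\tau_{ia}=\frac{\Delta_{ia}}{\max\{m_i,g_a\}},\quad
\omega_{ia}=\frac{m_ig_a}{\Delta_{ia}}=\frac{\min\{m_i,g_a\}}{\tau_{ia}} .
\]
Multiplying (\ref{eqn:decode}) by $g_a$ and summing over the good records gives $\sum\omega_{ia}\ge L^2\ell/(12X)$. The lemma therefore follows from
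\begin{align}\label{eqn:goal}
\sum\omega_{ia}=O\big(L(\ln k+\rho\ell)\big)=O(L\ell\beta).
\end{align}
Put $T=k\min\{\ell,1/\rho\}\ge k$. We prove (\ref{eqn:goal}) for three ranges of $\tau_{ia}$, which together cover all edges.

\subsection{Edges with $\tau_{ia}\le k^3$}
If $g_a\ge m_i$, then $g_a\le\Delta_{ia}\le k^3g_a$. Apply (\ref{eqn:p1}) to each of the $O(\ln k)$ dyadic ranges of $\Delta_{ia}$. The edges of this kind at $a$ contribute $O(g_a\ln k)$.

If $m_i>g_a$, then $m_i/2\le\Delta_{ia}\le k^3m_i$, where the first inequality follows from (\ref{eqn:p1}). By (\ref{eqn:p2}), the edges of this kind at $i$ contribute $O(m_i\ln k)$. The total is $O(L\ln k)$.

\subsection{Edges with $k^3<\tau_{ia}\le T$}
Let $E'$ be the set of these edges. We show that every vertex set $W$ spans $O(k^3|W|)$ of them.

Call the heavier endpoint of an edge its \emph{owner}, breaking ties arbitrarily. Its weight lies in $[1,L+1]$. List all vertices in order of layer and cut the list anywhere. Consider the edges of $E'$ that cross the cut and whose owners have weight in $[2^h,2^{h+1})$. They have $\Delta_{ia}<2^{h+1}T$, so the layers of any two of their endpoints differ by at most $2^{h+2}T$.

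The owners that are records lie at least $2^h$ layers apart, so there are at most $4T+1$ of them. The owners that are transmitters have total weight at most $2^{h+3}T$, by (\ref{eqn:p1}) for the last record on these edges. So there are at most $8T$ of them. Summing over $h$ gives a positive integer $n_0=O(T\ell)$ such that the edges of $E'$ crossing any cut have at most $n_0$ owners.

If $|W|\le n_0$, then $W$ spans $O((k+\rho n_0)|W|)$ edges by (\ref{eqn:sparse}). Otherwise, split $W$ into at most $2|W|/n_0$ consecutive groups of at most $n_0$ vertices. Consider an edge of $E'$ inside $W$ whose non-owner lies in a given group. Either its owner lies in that group, or it crosses one of the two cuts that border the group. All such edges therefore lie inside one set of at most $3n_0$ vertices. Applying (\ref{eqn:sparse}) to these sets again gives $O((k+\rho n_0)|W|)$ edges. Since $\ell=(k/100)\ln q$,
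\[
\rho n_0=O(\rho k\ell^2)=O(k^3q^{-1/100}\ln^2q)=O(k^3),
\]
as required.

Now take $W$ to be the set of vertices of weight above $y$, and integrate over $y>0$. The total vertex weight is at most $2L+1$, so
\[
\sum_{(i,a)\in E'}\min\{m_i,g_a\}=O(k^3L).
\]
As $\tau_{ia}>k^3$ on $E'$, these edges contribute $O(L)$.

\subsection{Edges with $\tau_{ia}>T$}
Fix $h\ge0$ with $2^h\le L+1$, and partition the layers into $O(L/2^h)$ intervals of length at most $2^h$. Fix one interval. Consider the edges with $\tau_{ia}>T$, with $2^h\le\Delta_{ia}<2^{h+1}$, and with $t_a$ in that interval.

Each of their endpoints has weight below $2^{h+1}/T\le2^h$. The records among the endpoints therefore have total weight at most $2\cdot2^h$. The transmitters have total weight at most $6\cdot2^h$, by (\ref{eqn:p1}) for the last of these records.

Select each endpoint independently with probability $T/2^{h+1}$ times its weight. The selected set $W$ has $\Ed|W|\le4T$ and $\Ed|W|^2\le16T^2+4T$. Taking expectations in (\ref{eqn:sparse}) and using $\rho T\le k$, we get
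\[
\frac{T^2}{4^{h+1}}\sum m_ig_a=O(kT+\rho T^2)=O(kT),
\]
where the sum is over the edges under consideration. They thus contribute $O(2^hk/T)$ to $\sum\omega_{ia}$. Summing over the intervals and the $O(\ell)$ values of $h$ gives $O(L\ell k/T)=O(L(1+\rho\ell))$. This proves (\ref{eqn:goal}).

\section{Proof of Lemma~\ref{lem:signed}}\label{apx:signed}

For $F\subseteq\{1,\dots,L\}$, write $z_F=(z_t)_{t\in F}$.

\subsection{A Distribution on Chains}
We construct a distribution $\pi$ on chains such that
\begin{align}\label{eqn:spread}
\pi(z_F=v)\le L^{-180|F|}\quad\text{for all $v$ and all }|F|\le k/5 .
\end{align}
Choose $a_1,\dots,a_L\in\Fd_q^k$ independently and uniformly. If $j\le k/5$ given vectors among them have rank below $0.9j$, then more than $0.1j$ of these lie in the span of their predecessors. Each does so with conditional probability at most $q^{-0.8k}=L^{-80}$. So the probability that such a set exists is at most $\sum_{j\ge1}L^j2^jL^{-8j}\le1/2$. Condition on there being none.

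Let $M$ be an independent, uniformly random symmetric $k\times k$ matrix, and put $z_t=(a_t,Ma_t)$, as in the key distribution scheme of \cite{Blom}. By symmetry of $M$, this is a chain.

Let $|F|=j$ with $1\le j\le k/5$. Prescribed values of $(a_t)_{t\in F}$ have probability at most $2L^{-100j}$, and if they can occur, their rank $r$ is at least $0.9j$. After a change of basis, prescribing $(Ma_t)_{t\in F}$ fixes $r$ columns of a uniform symmetric matrix. These contain $rk-\binom r2\ge0.9rk\ge0.81jk$ independent entries. The joint probability is at most $2L^{-181j}$, which proves (\ref{eqn:spread}).

\subsection{The Functional and Its Moments}
Put $d=k/20$ and $\theta=L^{-150}$. For a relay $i$, let $\chi_i=1/p-1$ if $i\in Y$, and $\chi_i=-1$ otherwise. These variables are independent, with $\Ed\chi_i=0$, $\Ed|\chi_i|\le2$, and $|\Ed\chi_i^n|\le p^{1-n}$ for $n\ge2$. Define
\begin{gather*}
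\chi_F(z)=\prod_{t\in F}\chi_{(t,z_t)},\qquad \mu(z)=\sum_{|F|\le2d}\chi_F(z),\\
\Phi(u)=\sum_z\pi(z)\mu(z)u(z).
\end{gather*}

For a measure $\nu$ on chains, write $\nu[u]=\sum_z\nu(z)u(z)$. Let $\|\cdot\|_s$ be the $s$th moment norm over the choice of $Y$. Suppose that $\nu$ is a probability distribution with $\nu(z_{F'}=v)\le\theta^{|F'|}$ for all $F'\subseteq F$ and all $v$. We claim that
\begin{align}\label{eqn:moment}
\|\nu[\chi_F]\|_{2d}\le L^{-14|F|}.
\end{align}

To prove this, put $s=2d$ and draw $z^1,\dots,z^s$ independently from $\nu$. Then $\Ed(\nu[\chi_F])^s$ is the average over these draws of $\Ed\prod_l\chi_F(z^l)$. For each $t\in F$, partition $\{1,\dots,s\}$ according to the value of $z_t^l$. Let $R$ be $s|F|$ minus the total number of blocks.

If some block is a singleton, the expectation over $Y$ is zero. Otherwise $R\ge s|F|/2$, and the expectation is at most $p^{-R}$ in absolute value. A given system of partitions has probability at most $\theta^R$. Indeed, when the chains are drawn in order, each must repeat earlier values on a specified set of layers, and these sets have total size $R$. There are at most $s^{s|F|}$ systems, so
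\[
\Ed(\nu[\chi_F])^s\le s^{s|F|}(\theta/p)^{s|F|/2}=(sL^{-15})^{s|F|}.
\]
Since $s\le L$, this proves (\ref{eqn:moment}). There are at most $L^j$ sets of size $j$, so the norms in (\ref{eqn:moment}) for sets of that size sum to at most $L^{-13j}$.

\subsection{Parts (a) and (b)}
By (\ref{eqn:spread}), the bound (\ref{eqn:moment}) applies to $\pi$ whenever $|F|\le4d$. Hence $\Ed|\Phi(1)-1|\le\sum_{j\ge1}L^{-13j}\le L^{-12}$.

For (b), note that $n_t(1+\chi_{\{t\}})=0$ and $n_t=1-p-p\chi_{\{t\}}$. Pairing $F$ with $F\cup\{t\}$ in the definition of $\mu$ gives
\[
n_t\mu=\sum_{|F|=2d,\ t\notin F}\big((1-p)\chi_F-p\chi_{F\cup\{t\}}\big).
\]
So $\Ed|\Phi(n_t)|\le2L^{-26d}\le L^{-12}$.

\subsection{Part (c)}
We split the measure $u\pi$ into pieces, in a way that does not depend on $Y$. Let $\nu\le\pi$ be the part that remains, with mass $|\nu|$, and stop if $|\nu|=0$. Among the sets of size at most $3d$, choose a largest $F_0$ for which some value $v$ satisfies
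\[
\nu(z_{F_0}=v)\ge\theta^{|F_0|}|\nu| .
\]
The empty set qualifies. If $|F_0|\ge d$, then (\ref{eqn:spread}) gives $|\nu|\le L^{-30d}$, and we stop. Otherwise we remove the restriction of $\nu$ to $\{z_{F_0}=v\}$ as a piece, and repeat. The support shrinks, so the process ends.

For each chain, $\Ed|\mu(z)|\le\sum_{j\le2d}(2L)^j\le L^{4d}$. So the final remainder contributes at most $L^{-26d}$ to $\Ed[\Phi(u)^-]$.

Now let $\nu'$ be a piece, normalized to mass one, with its $F_0$ and $v$. By the maximality of $F_0$, the bound (\ref{eqn:moment}) applies to $\nu'$ for every $F$ that is disjoint from $F_0$ and has size at most $2d$. Let $F$ range over such sets. For $F_1\subseteq F_0$, the function $\chi_{F_1}$ is constant on the piece. Since $|F_0|<d$,
\[
\nu'[\mu]=(1+Z)\prod_{t\in F_0}\big(1+\chi_{(t,v_t)}\big)+Z',
\]
where
\begin{align*}
Z&=\sum_{1\le|F|\le d}\nu'[\chi_F],\\
Z'&=\sum_{d<|F|\le2d}\nu'[\chi_F]\sum_{F_1\subseteq F_0,\ |F_1|\le2d-|F|}\chi_{F_1}.
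\end{align*}

The product over $F_0$ is nonnegative and has mean one. It is independent of $Z$, which involves only other layers. Also $(1+Z)^-\le Z^{2d}$ and $\|Z\|_{2d}\le L^{-12}$. So the first term has expected negative part at most $L^{-24d}$. By the same independence,
\[
\Ed|Z'|\le3^d\sum_{j>d}L^{-13j}\le L^{-12d}.
\]
The masses of the pieces sum to at most one. Therefore
\[
\Ed[\Phi(u)^-]\le L^{-26d}+L^{-24d}+L^{-12d}\le L^{-10d}=L^{-k/2}.
\]

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:free}}\label{apx:main}

Put $k=10^4\kappa$ and $\xi=N^{1/(13k)}$. If $c_0$ is small enough, then $\xi\ge q_0$. By Bertrand's postulate, there is a prime $q\in[\xi,\xi^2]$. Then
\[
N^{1/1300}\le L\le N^{1/650},\qquad L^{k/4}\ge N^{\kappa+2}.
\]
Moreover, $\beta\le O(\ln\kappa/\ln N)+N^{-1/(1300k)}$. For suitable $c_0$ and $C_0$, the conclusion of Lemma~\ref{lem:core} thus gives $\alpha\le\phi(N,\kappa)$. Each network below has at most $L^{612}\le N$ nodes, and we pad it with isolated nodes.

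\emph{Theorem~\ref{thm:main}.} We couple many copies of $\Gc$ through the polynomial design of \cite{NW}. Let $\Fd$ be the field of order $L^{205}$, and identify $V$ with an arbitrary subset of $\Fd$. For a chain $z$, let
\[
D_z=\Big\{\Big(a,\sum_{t=1}^Lz_ta^{t-1}\Big):a\in\Fd\Big\}\subseteq\Fd^2 .
\]
Then $|D_z|=L^{205}$, and $|D_z\cap D_{z'}|<L$ for $z\ne z'$.

Take a disjoint copy of $\Gc$ for each $\gamma\in\Fd^2$. Write $\lambda_\gamma$ for the rate from its source to its destination, and $b|_\gamma$ for the restriction of $b$ to it. Let the pattern $s_z$ consist of the nodes of $U_z$ in all copies $\gamma\in D_z$, and let $\Sc$ consist of the subsets of these patterns. Let $\lambda(z)$ give rate $1$ to the copies in $D_z$ and rate $0$ to all other flows. Then $\lambda(z)\in\Lambda^*$.

Suppose that $\Vc$ has size at most $N^\kappa$ and efficiency $\alpha>0$. For each $z$, it supports $(\alpha\lambda(z),b)$ with some $b\le\sum_{z'}\zeta_{z'}\one_{s_{z'}}$, where $\zeta$ is a probability vector. The average over $\gamma\in D_z$ of
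\[
\sum_{z'\ne z:\ \gamma\in D_{z'}}\zeta_{z'}
\]
is at most $L/L^{205}=\delta$. So some $\gamma\in D_z$ has
\begin{align}\label{eqn:copy}
b|_\gamma\le\one_{U_z}+\delta\one .
\end{align}

Define $\Qc$ as follows. Choose a supported pair $(\lambda^{(\gamma)},b^{(\gamma)})$ for each copy $\gamma$, subject to $\sum_\gamma\lambda^{(\gamma)}_\gamma=1$, and take any vector
\[
y\ge\sum_\gamma b^{(\gamma)}|_\gamma .
\]
By (\ref{eqn:virtual}), the set $\Qc$ of these vectors has a linear description of length $N(N^\kappa+4N^2)\le N^{\kappa+2}$.

Supported pairs are feasible, so $b^{(\gamma)}|_\gamma$ dominates $\lambda^{(\gamma)}_\gamma$ times a point of $\Pc$. Hence $\Qc\subseteq\Pc$. Also, $\Qc$ contains every $y(z)$. To see this, use the pair $(\lambda(z),b/\alpha)$ for the copy in (\ref{eqn:copy}) and the zero pair for all other copies. Lemma~\ref{lem:core} gives $\alpha\le\phi(N,\kappa)$.

\emph{Theorem~\ref{thm:free}(a).} Use the network $\Gc$. Each choice $U=U_z$ allows rate $1$ in $\Lambda^*$. Suppose that each also allows a rate above $\phi$ in $\Lambda_\Vc$, and let $\alpha>\phi$ be the least of these finitely many rates. Let $\Qc$ be the set of airtime vectors, restricted to $\Gc$, with which $\Vc$ supports rate $1$. Then $\Qc\subseteq\Pc$ has a linear description of length $N^\kappa+2N$. By scaling (\ref{eqn:virtual}) and increasing $b$, it contains every $y(z)$. This contradicts Lemma~\ref{lem:core}.

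\emph{Theorem~\ref{thm:free}(b).} Add leaves to $\Gc$ as in Lemma~\ref{lem:leaf}. For a chain $z$, let the background load be $\lambda_i=0$ on $U_z$ and $\lambda_i=1-1/N$ on the other nodes of $\Gc$. Alongside it, $\Lambda^*$ allows $\lambda_0=1$. Suppose that $\Lambda'$ allows a rate above $\phi$ for every $z$, and let $\alpha>\phi$ be the least of these rates.

Let $\Qc$ be the set of $y$ such that $\alpha y\ge(1-\lambda_i)_i$ for some $\lambda\in\Lambda'$ that has the form in Lemma~\ref{lem:leaf} and has $\lambda_0\ge\alpha$. That lemma gives $\Qc\subseteq\Pc$. The set $\Qc$ has a linear description of length $N^\kappa+N+1$, and it contains every $y(z)$ because $1/N\le\delta$. This contradicts Lemma~\ref{lem:core}.

\section{Proof of Theorem~\ref{thm:exact}}\label{apx:exact}

We use the following result \cite[Theorem 1 and the remark after it]{GJW}. There is an infinite family of $n$-vertex graphs of bounded degree for which every linear description of the independent set polytope has length $2^{\Omega(n/\log n)}$. The map $y\mapsto\one-y$ gives the same bound for the vertex cover polytope.

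Given such a graph, build a network with these layers, in order:
\begin{itemize}
\item a source;
\item for each vertex $u$, a layer with nodes $(u,0)$ and $(u,1)$;
\item a layer with a single node;
\item for each edge $e=\{u,v\}$, a layer with nodes $(e,u)$ and $(e,v)$;
\item a destination.
\end{itemize}
Link all pairs of nodes in consecutive layers. The rate is $1/2$ if the later layer belongs to an edge, and $1$ otherwise. Also join each $(e,u)$ to $(u,1)$ by a \emph{long} link of rate $1/2$.

Let $\Pc$ now denote the set $\Pc_i^c$ for this source and destination. Call a vector \emph{tight} if its entries sum to $1$ in every layer before the destination.

Let a tight $y\in\Pc$ dominate a convex combination of plans with positive coefficients. We show by induction on the layers that all these plans are tight. Suppose that each has exactly one transmission in every layer before $t$. In any of them, consider the first node in the ordering that lies beyond layer $t$. It hears the layers before $t$ through at most one long link, which gives it at most $1/2$. So it is preceded by a transmitter in layer $t$. Since $y$ sums to $1$ in that layer, every plan has exactly one transmission there. This completes the induction, and $y$ equals the convex combination on all these layers.

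The same argument shows that the nodes of a tight plan decode in the order of their layers. A transmitter $(e,u)$ receives $1/2$ from the previous layer, so it decodes only if $(u,1)$ transmits. Hence $\{u:x_{(u,1)}=1\}$ is a vertex cover. Conversely, a vertex cover gives a tight plan, by choosing a covering endpoint in each edge layer. The tight points of $\Pc$ therefore project, on the coordinates $(u,1)$, onto the vertex cover polytope.

Add leaves as in Lemma~\ref{lem:leaf}. The resulting network has $N=\Theta(n)$ nodes and bounded degree. Restrict $\Lambda^*$ to the flows of that lemma, set $\lambda_0=1$, and require $(1-\lambda_i)_i$ to be tight. These conditions are linear equations. By the lemma, the vertex cover polytope is an affine image of the resulting set. So every linear description of $\Lambda^*$ has length $2^{\Omega(N/\log N)}$.

Finally, $\conv\Sc=[0,1]^N$. A virtual network of size $m$ thus gives $\Lambda_\Vc$ a linear description of length $m+O(N^2)$, which proves the second statement.

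\end{document}
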